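# A Nonlinear Equivalence Theorem for Neural Finite Volume Schemes: One Mesh Certifies Convergence on All Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned numerical flux is trained on one mesh and then used on finer ones, usually without monotonicity or a known entropy inequality. We characterize when this is justified. Consider a scalar conservation law with strictly convex or concave flux, and a consistent, linearly dissipative finite volume scheme with an arbitrary space-time stencil. For numerical solutions that remain in a fixed interval, four properties are equivalent: the scheme converges to the entropy solution away from shocks, for all data; its worst-case loss on a single mesh is below a threshold independent of that mesh; it satisfies a strict discrete entropy inequality on some finite stencil; and it still converges after small relative perturbations of its flux. Thus entropy stability is necessary as well as sufficient, and convergence is an open property with a finite certificate. Each such scheme has $L^2$ error $O(h^{1/2}\log(1/h))$ for all bounded data. No smallness is assumed of the shocks.

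## 1. Introduction and Related Work

For linear evolution equations, the Lax–Richtmyer theorem [16] identifies the convergent schemes: among consistent schemes, they are the stable ones. For nonlinear conservation laws, the classical theory supplies sufficient conditions. Strong limits of conservative schemes are weak solutions [17], and they are entropy solutions if the scheme satisfies discrete entropy inequalities [11]. Monotone schemes converge [4], at rate $1/2$ for BV data [14]. Other schemes are designed to dissipate one entropy [19, 22]. For a convex flux and bounded solutions this suffices, by compensated compactness [23] and single-entropy uniqueness [21, 6]. Generalized Lax equivalence principles in fluid mechanics also pass from stability and consistency to convergence [18].

These conditions are hard to use when the scheme comes out of an optimizer. Baba et al. [2] replace the numerical flux by a neural network on a space-time stencil. Their trained two-point fluxes are more accurate than Godunov's flux and appear to converge under refinement. They are not monotone, and the authors note that the standard proofs therefore do not apply. The theorems in [2] concern a different situation, in which the network grows with the number of time steps.

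El Kabid, Bayen and Piccoli [8] reduce the required depth to a logarithm of the inverse mesh size. They also prove convergence when Kružkov residuals vanish along a sequence of refinements, which is an infinite family of conditions. One can instead build constraints into the architecture, as in [10]. For a given scheme, Aguillon et al. [1] search numerically for a one-step entropy inequality, or for data violating it. To our knowledge, none of these approaches gives a finite condition that is both necessary and sufficient for one fixed flux to converge.

We give such a condition. The difficulty is that an error measured on one mesh is committed again in every block of a finer mesh. Adding up these errors gives at best a positive error floor. We add up entropy production instead. Where the numerical solution is flat, linear dissipativity makes the production negative. Where it is not flat, a small loss forces a true shock to be nearby, and that shock dissipates more entropy than the surrounding blocks can produce. Averaging turns this surplus into an exact local inequality.

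Several ingredients are borrowed. The entropy identity is Tadmor's [22], and the treatment of flat regions follows the energy method for dissipative schemes [13, 19]. The convergence proof combines relative entropy [5] with Hopf's exponential weight [12]. It uses the sign of a quartic expression that also underlies [23, 6] and the quantitative estimates of Lamy and Otto [15]. The idea that a test in one finite box can decide an infinite-volume property is familiar from statistical mechanics [7].

### 1.1. Contributions

1. We prove that a loss below a fixed threshold on **one** mesh implies convergence, and that every convergent dissipative flux passes this test on some mesh.
2. We prove a converse to the classical entropy argument: every convergent dissipative flux satisfies a discrete entropy inequality.
3. We show that convergence of a dissipative flux survives perturbations of a fixed size, and that dissipativity is necessary for this robustness.
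4. We deduce an error bound for all these schemes, and a guarantee for a single trained network on all meshes.

Section 2 recalls the background, and Section 3 defines the fluxes and the loss. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes. Two proofs are placed in the appendices.

## 2. Background

### 2.1. Conservation Laws

We consider
$$\partial_tv+\partial_xf(v)=0,\qquad v(0,\cdot)=v_0,\qquad 0\le v_0\le1,$$
with $f\in C^3([0,1])$ and $f''>0$. The concave case follows by replacing $v$ with $1-v$. Extend $f$ to a $C^3$ function on $[-1,2]$ with $f''\ge\gamma$, where $0<\gamma\le1$. Set
$$\Lambda=1+\max_{[0,1]}|f'|,\qquad q(u)=\int_0^u(f(u)-f(k))\,dk,$$
$$f(u|k)=f(u)-f(k)-f'(k)(u-k),\qquad L(p)=\max_{-1\le k\le2}\,(pk-f(k)).$$

Let $v(t)=S_tv_0$ be the entropy solution, taken left-continuous in $x$. We use the following standard facts ([9, §§3.3–3.4], [5, Ch. XI]).

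**(E1)** If $V_0'=v_0$, then $v=\partial_xV$ and $f(v)=-\partial_tV$, where
$$V(t,x)=\mathcal H_tV_0(x):=\min_y\Big\{V_0(y)+tL\Big(\frac{x-y}t\Big)\Big\}.$$
The semigroup $\mathcal H_t$ is a contraction in the supremum norm. For $t>t'>0$, the map $y(x)=x-(t-t')f'(v(t,x))$ is nondecreasing, and $v(t',y(x))=v(t,x)$.

**(E2)** For $x<y$, we have $v(t,y)-v(t,x)\le(y-x)/(\gamma t)$. Hence the variation of $v(t)$ on an interval of length $\ell$ is at most $1+2\ell/(\gamma t)$. Also $|\partial_tv|\le\Lambda|\partial_xv|$ as measures.

**(E3)** Suppose the data of solutions $v_k$ converge weakly-$*$ to $v_0$, and $t_k\to t>0$. Then $v_k(t_k,x_k)\to v(t,x)$ whenever $x_k\to x$ and $v(t)$ is continuous at $x$. Indeed, by (E1) and (E2), the primitives converge locally uniformly and are uniformly semiconcave.

**(E4)** The measure $\mathfrak m=-\partial_t(v^2/2)-\partial_xq(v)$ is nonnegative. A jump of size $d$ contributes at least $\gamma d^3/12$ to it per unit time.

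### 2.2. Finite Volume Methods

We fix the ratio $\Delta t/\Delta x$ and absorb it into the fluxes, so that $\Delta t=\Delta x=h$. We mostly work in lattice units, where $h=1$. The value $u(z)=u_j^n$ at the site $z=(n,j)$ is assigned to the cell $[n,n+1)\times(j-1,j]$. The solution on the mesh $h$ is $u_h(t,x)=u(t/h,x/h)$. Distances between sites are taken in the maximum norm.

Write $D_t,D_x$ for forward differences and $D_x^-$ for the backward difference. A conservative update is
$$D_tu+D_x^-\mathcal F=0,\tag{2.1}$$
where $\mathcal F_j^n$ is the flux between cells $j$ and $j+1$. It has a primitive $U$ with $D_x^-U=u$ and $D_tU=-\mathcal F$, which we interpolate linearly in $x$. We put
$$\nabla u=(D_tu,D_xu),\qquad g=|\nabla u|,\qquad G_R(z)^2=\sum_{|y-z|\le R}g(y)^2 .$$

Multiplying (2.1) by $u$ gives
$$D_t(\tfrac12u^2)+D_x^-Q=\mu,\tag{2.2}$$
where
$$Q_j=\int_0^{u_{j+1}}(\mathcal F_j-f(k))\,dk,\qquad \mu_j=\tfrac12(D_tu_j)^2+\int_{u_j}^{u_{j+1}}(\mathcal F_j-f(k))\,dk .$$

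## 3. Neural Fluxes and the One-Mesh Loss

### 3.1. NN-Flux

As in [2], the stencil is a rectangle
$$\mathcal S=\{(m,l):\ 1-b\le m\le0,\ \ 1-a/2\le l\le a/2\},$$
with $a$ even. A flux may ignore some of its inputs, so we assume $a\ge4$ and $b\ge2$. Let $\mathbf u(z)=(u(z+s))_{s\in\mathcal S}$. Throughout, a *flux* is a function
$$F(\mathbf u)=f(\mathbf u_0)+\sum_{s\in\mathcal S}\alpha_s(\mathbf u)(\mathbf u_s-\mathbf u_0),\qquad \alpha:[0,1]^{\mathcal S}\to\mathbb R^{\mathcal S}\ \text{Lipschitz}.\tag{3.1}$$

The map $\alpha$ may be any ReLU network; learned stencil coefficients appear in [3]. By Taylor's formula, every consistent $C^{1,1}$ numerical flux also has the form (3.1). This includes any ELU network $\tilde F$ after the correction $\tilde F(\mathbf u)-\tilde F(\mathbf u_0\mathbf 1)+f(\mathbf u_0)$.

The scheme linearized at a constant $c$ has the solution $\lambda^ne^{i\xi j}$, with $\lambda\ne0$, exactly when
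$$\lambda-1+(1-e^{-i\xi})\Big[f'(c)+\sum_{s=(m,l)}\alpha_s(c\mathbf 1)(\lambda^me^{il\xi}-1)\Big]=0.\tag{3.2}$$
The root near $1$ satisfies $|\lambda|^2=1-2\beta(c)\xi^2+O(\xi^3)$, where the numerical viscosity is
$$\beta(c)=\tfrac12f'(c)(1-f'(c))-\sum_{s=(m,l)}\alpha_s(c\mathbf 1)\,(l-f'(c)m).$$

**Definition 3.1.** The flux is *dissipative* if, for every $c\in[0,1]$, we have $\beta(c)>0$ and all roots of (3.2) with $\xi\notin2\pi\mathbb Z$ satisfy $|\lambda|<1$.

This is a strict von Neumann condition. It places no restriction on $F$ away from constant states.

### 3.2. Convergence and Entropy Stability

**Definition 3.2.** Let $0\le\theta\le1$. A *$\theta$-rollout of length $N$* consists of values $u_j^n\in[0,1]$ for $1-b\le n\le N$, and fluxes $\mathcal F_j^n$ for $0\le n<N$, satisfying (2.1) and
$$|\mathcal F(z)-F(\mathbf u(z))|\le\theta\operatorname{osc}\mathbf u(z).$$
A *rollout* is a $0$-rollout.

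The starting levels $n\le0$ are arbitrary, so a $\theta$-rollout can be restarted at any level. For a bound-preserving scheme, all starting values generate a rollout. For other schemes, our statements concern the solutions that remain in $[0,1]$, much as the Lax–Wendroff theorem concerns bounded solutions. The interval is only a normalization and may be larger than the range of the data. No clipping is applied.

**Definition 3.3.** The flux is *$\theta$-convergent* if the following holds. Let $h_k\to0$, and let $u^{(k)}$ be $\theta$-rollouts of length at least $T/h_k$ with $u^{(k)}_{h_k}(0,\cdot)\to v_0$ weakly-$*$. Then
$$u^{(k)}(z_k)\to S_tv_0(x)$$
whenever $h_kz_k\to(t,x)$, $0<t<T$, and $S_tv_0$ is continuous at $x$. The flux is *convergent* if this holds for $\theta=0$, and *robustly convergent* if it holds for some $\theta>0$.

This asks the scheme to reproduce property (E3) of the equation. It is more demanding than $L^1_{\rm loc}$ convergence for each fixed datum, because it allows mesh-dependent data and excludes persistent spikes away from shocks.

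A *quadratic local quantity* is a function $X(z)$ with $|X|\le CG_R^2$, computed by one translation-invariant rule from the values of $u$ and $\mathcal F$ within a fixed distance of $z$. Both $g^2$ and $\mu$ are examples. A statement holds *at interior sites* if it holds beyond some fixed distance from the first and last levels. These constants and distances may not depend on the rollout or its length.

**Definition 3.4.** The flux is *$\theta$-entropy stable* if there are $\kappa>0$ and quadratic local quantities $A,B$ such that every $\theta$-rollout satisfies
$$D_t(\tfrac12u^2+A)+D_x^-(Q+B)\le-\kappa g^2\tag{3.3}$$
at interior sites. It is *entropy stable* if this holds for $\theta=0$.

The corrections vanish on constant states. Thus (3.3) is a cell entropy inequality consistent with $(u^2/2,q)$, whose stencil may be wider than that of $F$.

Write $X\simeq X'$ if $X-X'=D_tA+D_x^-B$ for some quadratic local $A,B$. By telescoping,
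$$X\simeq K*X\tag{3.4}$$
for every quadratic local $X$ and every finitely supported probability $K$ on $\mathbb Z^2$.

### 3.3. Loss Definition

Fix $N\ge1$ and $0<\sigma\le1$, and put $\rho=\gamma\sigma/20$. For a rollout of length $4N$, let $v(t)=S_tu^0$. Taking suprema over all such rollouts, define
$$\mathcal E_N=\sup\frac1{N^2}\int_0^{4N}\!\!\int_0^N|u-v|\,dx\,dt,\qquad \mathcal J_{N,\sigma}=\sup\Big\{g_0^N:\ \operatorname*{osc}_{(-\rho N,\rho N)}v(N,\cdot)\le\sigma\Big\}.$$

The first quantity is the worst-case version of the supervised loss of [2] on the mesh $h=1/N$. The second is the largest grid-scale jump at a point where the exact solution is nearly flat. The *one-mesh loss* is
$$\mathcal L_{N,\sigma}(F)=\sigma^{-3}\big(\mathcal E_N+N^{-1}\big)+\mathcal J_{N,\sigma}.$$

Only $O(N)$ starting values enter the expressions being maximized. For a bound-preserving scheme, evaluating the loss is therefore a maximization over a finite-dimensional cube. For other schemes, imposing the range constraint on a finite window gives upper bounds, which decrease to the loss as the window grows, by compactness.

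## 4. Theoretical Results

### 4.1. Setting and Main Theorem

**Theorem 4.1 (Equivalence theorem).** *Let $F$ be dissipative. There is a threshold $\mathcal L_*>0$ for which the following are equivalent.*

1. *$F$ is convergent.*
2. *$\mathcal L_{N,\sigma}(F)<\mathcal L_*$ for at least one pair $(N,\sigma)$.*
3. *$F$ is entropy stable.*
4. *$F$ is robustly convergent.*

*The threshold depends only on $f$, the stencil, $\|\alpha\|_{W^{1,\infty}}$, and the constants $\kappa_0,M$ in the linear inequality (4.1). Moreover, $\inf_{N,\sigma}\mathcal L_{N,\sigma}(F)$ is either $0$ or at least $\mathcal L_*$.*

We call the quantities on which $\mathcal L_*$ depends the *local data*. Finding them requires no nonlinear simulation.

**Theorem 4.2.** *Every robustly convergent flux is dissipative. Hence a flux of the form (3.1) is robustly convergent if and only if it is dissipative and passes the test on one mesh.*

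The first assertion of Theorem 4.2 is proved in Appendix B. Sections 4.2–4.4 prove Theorem 4.1.

### 4.2. Convergence Implies a Small Loss

**Proposition 4.3.** *If $F$ is convergent, then $\lim_{\sigma\to0}\limsup_{N\to\infty}\mathcal L_{N,\sigma}(F)=0$.*

*Proof.* Take any sequence of rollouts of lengths $4N\to\infty$, rescaled by $h=1/N$. Along a subsequence, the initial levels converge weakly-$*$. By Definition 3.3 and (E3), the numerical and exact solutions then have the same limit for each $t\in(0,4)$ and almost every $x$. Dominated convergence gives
$$\mathcal E_N\to0,\qquad \mathcal E_N':=\sup\frac1N\int_{-N}^N|u-v|(N,x)\,dx\to0 .$$

Suppose the corresponding claim for $\mathcal J$ fails. Then there are $\delta'>0$ and $\sigma_k\to0$ such that, for arbitrarily large $N_k$, some rollout admissible in the definition of $\mathcal J_{N_k,\sigma_k}$ has $g_0^{N_k}\ge\delta'$. Choose $N_k$ so large that $m_k=\lfloor\rho_kN_k\rfloor\to\infty$ and $\mathcal E'_{N_k}\le\rho_k/k$. Along a subsequence, $u^{(k)}(N_k,m_k\,\cdot)$ converges in $L^1(-1,1)$ to a constant $c$.

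Restart these rollouts at level $N_k-m_k$ and rescale by $1/m_k$. Let $\tilde v_0$ be a subsequential weak-$*$ limit of the new initial levels. Convergence of $F$ shows that $S_1\tilde v_0=c$ on $(-1,1)$. In particular, $0$ is a continuity point. Applying convergence again, all three values entering $g_0^{N_k}$ tend to $c$. This is a contradiction. ∎

### 4.3. A Small Loss Implies an Entropy Inequality

In this subsection, $C$ depends only on the local data.

For each $s\in\mathcal S$, fix a shortest lattice path from $0$ to $s$. For a vector field $p=(p_t,p_x)$ on $\mathbb Z^2$, let $I_sp(z)$ be its signed sum along this path translated by $z$. Thus $I_s\nabla u(z)=u(z+s)-u(z)$. Define
$$\ell_cp=\sum_s\alpha_s(c\mathbf 1)I_sp,\qquad P_cp=p_t+f'(c)\,p_x(\cdot-(0,1))+D_x^-\ell_cp,$$
$$\mu_c(p)=\tfrac12p_t^2+\big(\ell_cp-\tfrac12f'(c)p_x\big)p_x,\qquad \operatorname{curl}p=D_tp_x-D_xp_t .$$
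The linearized scheme is $P_c\nabla u=0$, and $\mu_c(\nabla u)$ is the quadratic part of $\mu$.

**Lemma 4.4.** *If $F$ is dissipative, there are $\kappa_0,M>0$ such that, for all $c\in[0,1]$ and all finitely supported $p$,*
$$\sum_{\mathbb Z^2}\big(\mu_c(p)+2\kappa_0|p|^2\big)\le M\sum_{\mathbb Z^2}\big(|P_cp|^2+|\operatorname{curl}p|^2\big).\tag{4.1}$$

*Proof.* By Plancherel's theorem, this reduces to an inequality between Hermitian forms on $\mathbb C^2$. The forms depend continuously on $c$ and on the frequency $(\omega,\xi)\in\mathbb T^2$. By compactness, it suffices to show that the form of $\mu_c$ is negative on every nonzero vector annihilated by the symbols of both $P_c$ and $\operatorname{curl}$.

At a nonzero frequency, a curl-free plane wave is the gradient of a multiple of $e^{i(\omega n+\xi j)}$. If it is nonzero and annihilated by $P_c$, then $\lambda=e^{i\omega}$ solves (3.2). Dissipativity excludes this for $\xi\ne0$, and for $\xi=0$ the only solution is $\lambda=1$. So no such vector exists.

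At frequency zero, the constraint is $p_t=-f'(c)p_x$. Then $I_sp=(l-f'(c)m)p_x$, and the form equals $-\beta(c)|p_x|^2<0$. ∎

**Lemma 4.5 (Flat regions dissipate).** *Let $F$ be dissipative. There are $\delta,\theta_0,R_0>0$ and a quantity*
$$\tilde\mu=\mu+D_tA_0+D_x^-B_0,\qquad |A_0|+|B_0|\le CG_{R_0}^2,$$
*with $A_0,B_0$ quadratic local, having the following property. For $\theta\le\theta_0$, every $\theta$-rollout satisfies $\tilde\mu(z)\le-\kappa_0g(z)^2$ at each interior site $z$ such that $g\le\delta$ within distance $R_0$ of $z$. The constants depend only on the local data.*

*Proof.* Let $R\ge4(a+b)$ be an integer, and let $R\delta\le1$. Suppose that $g\le\delta$ within distance $2R$ of $z$, and put $c=u(z)$. Then $|u-c|\le CR\delta$ there. Write $\tilde g=G_{a+b}$. Within distance $R$ of $z$, (3.1) gives
$$P_c\nabla u=O\big((R\delta+\theta)\tilde g\big),\qquad \mu=\mu_c(\nabla u)+O\big((R\delta+\theta)\tilde g^2\big).$$

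Apply (4.1) to $p=\chi(\cdot-z)\nabla u$, where $\chi(y)=(1-|y|/R)_+$. Moving $\chi$ through $\ell_c$, $P_c$ or $\operatorname{curl}$ costs $O(\tilde g/R)$, and $\operatorname{curl}\nabla u=0$. Therefore
$$\sum_y\chi(y-z)^2(\mu+2\kappa_0g^2)(y)\le C(R^{-1}+R\delta+\theta)\,G_{2R}(z)^2 .$$

Let $K_1=\chi^2/\sum\chi^2$, and let $K_2$ be the uniform probability on $\{|y|\le2R\}$. Note that $\sum\chi^2\ge R^2/C$. Choosing first $R$ large, and then $\delta$ and $\theta_0$ small, we obtain
$$K_1*(\mu+2\kappa_0g^2)(z)\le\kappa_0\,K_2*g^2(z).$$
Set
$$\tilde\mu=K_1*\mu+2\kappa_0(K_1*g^2-g^2)-\kappa_0(K_2*g^2-g^2).$$
Then $\tilde\mu(z)\le-\kappa_0g(z)^2$, and $\tilde\mu\simeq\mu$ by (3.4). We may take $R_0=3R$. ∎

**Lemma 4.6 (Oscillation forces a shock).** *Let $v$ be an entropy solution with values in $[0,1]$. Suppose $\operatorname{osc}_{(-\rho,\rho)}v(1,\cdot)>\sigma$, where $\rho=\gamma\sigma/20$. Then*
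$$\mathfrak m\big([\tfrac32,2]\times[-\Lambda,\Lambda]\big)\ge c_1\sigma^3,$$
*where $c_1>0$ depends only on $f$.*

*Proof.* Choose $x_1,x_2\in(-\rho,\rho)$ with $v(1,x_1)-v(1,x_2)>\sigma$. By (E2), $x_1<x_2$. Fix $t\in[\frac32,2]$, and let $y(\cdot)$ be the map in (E1) with $t'=1$.

Suppose its range contains points $y_1=y(\xi_1)\in[x_1-2\rho,x_1]$ and $y_2=y(\xi_2)\in[x_2,x_2+2\rho]$. By (E2),
$$v(1,y_1)-v(1,y_2)>\sigma-4\rho/\gamma=\tfrac45\sigma .$$
Hence
$$0<\xi_2-\xi_1\le6\rho-\tfrac12\cdot\tfrac45\gamma\sigma=-2\rho,$$
which is impossible.

So $y(\cdot)$ jumps over one of these two intervals. Consequently $v(t)$ has a jump of size at least $2\rho/\max f''$ at a point of $[-\Lambda,\Lambda]$. Integrate (E4) over $t$. ∎

The next proposition is the central step.

**Proposition 4.7.** *Let $F$ be dissipative. There is $\mathcal L_*>0$, depending only on the local data, such that if $\mathcal L_{N,\sigma}(F)<\mathcal L_*$ for one pair $(N,\sigma)$, then $F$ is $\theta$-entropy stable for some $\theta>0$.*

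*Proof.* We require $\mathcal L_*\le\delta$ and $\mathcal L_*^{-1}\ge8(R_0+2)$, so that $N\ge8(R_0+2)$. Further restrictions appear below.

*Step 1: the test tolerates small perturbations.* Define $\mathcal E_N^\theta$ and $\mathcal J^\theta_{N,\sigma}$ using $\theta$-rollouts. Any sequence of $\theta_k$-rollouts of length $4N$, with $\theta_k\to0$, has a subsequence converging at every site to a rollout. The associated exact solutions converge by (E3), and the condition $\operatorname{osc}\le\sigma$ passes to the limit. Hence we can fix $\theta\in(0,\theta_0]$ with
$$\mathcal E_N^\theta+N^{-1}\le\mathcal L_*\sigma^3,\qquad \mathcal J^\theta_{N,\sigma}\le\delta.\tag{4.2}$$
From now on, consider a $\theta$-rollout of arbitrary length, and sites farther than a large multiple of $N$ from its first and last levels.

*Step 2: entropy production of a block.* Fix a smooth function $0\le\psi\le1$, supported in $[\frac12,3]\times[-\Lambda-2,\Lambda+2]$ and equal to $1$ on $[1,\frac52]\times[-\Lambda-1,\Lambda+1]$. Define
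$$X(z)=\sum_y\psi(y/N)\,\tilde\mu(z+y).$$
Move the origin to $z$. Let $v_z$ be the entropy solution started from the numerical level containing $z$, and let $\mathfrak m_z$ be its dissipation measure. We claim that, for lattice vectors $|w|\le N/4$,
$$\Big|X(z+w)+\int\psi\Big(\frac{\cdot-w}N\Big)\,d\mathfrak m_z\Big|\le C_1\mathcal L_*\sigma^3N.\tag{4.3}$$

To see this, write $\tilde\mu=D_t(\frac12u^2+A_0)+D_x^-(Q+B_0)$, where
$$|A_0|+|Q+B_0-q(u)|\le CG_{R_0}.$$
Sum by parts, and compare with the definition of $\mathfrak m_z$. The rescaled cutoff has first derivatives $O(N^{-1})$ and second derivatives $O(N^{-2})$. So the left side of (4.3) is at most
$$\frac CN\Big(\iint|u-v_z|+\sum g\Big)+C,$$
with the integral and the sum taken over $[N/8,7N/2]\times[-CN,CN]$.

By translation invariance, the integral is at most $C\mathcal E_N^\theta N^2$. By (E2), the space-time variation of $v_z$ on a slightly larger box is at most $CN$. Comparing differences of $u$ with differences of $v_z$ then gives $\sum g\le C(\mathcal E_N^\theta N^2+N)$. Now (4.2) proves (4.3).

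*Step 3: every large jump has many dissipating blocks nearby.* Put
$$d=\tfrac12c_1\sigma^3N,\qquad \eta=2C_1\mathcal L_*/c_1,$$
and require $\eta\le1$. Since $\mathfrak m_z\ge0$, (4.3) gives
$$X\le\eta d.\tag{4.4}$$

Call a site $y$ *bad* if $g(y)>\delta$. For a bad site $y$, take $z=y-(N,0)$. By (4.2), the oscillation of $v_z(N,\cdot)$ on $(-\rho N,\rho N)$ exceeds $\sigma$. After rescaling, Lemma 4.6 gives $\mathfrak m_z$ a mass of at least $2d$ on $[3N/2,2N]\times[-\Lambda N,\Lambda N]$. Every cutoff in (4.3) equals $1$ on this set. Thus
$$X\big(y-(N,0)+w\big)\le-d\qquad\text{for all }|w|\le N/4.\tag{4.5}$$

*Step 4: redistributing the dissipation.* Let $\mathsf b(z)$ be the indicator that some bad site lies within distance $(\Lambda+4)N$ of $z$. Let $\mathsf s(z)$ be the indicator of $X(z)\le-d$. Since $\mathsf s\le|X|/d$, the quantity $\mathsf s$ is quadratic local.

Let $K$ be the uniform probability on $\{|y|\le(\Lambda+6)N\}$. By (4.5),
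$$\mathsf b\le C_2\,K*\mathsf s,\tag{4.6}$$
where $C_2$ depends only on $\Lambda$, and in particular not on $N$.

Put $\hat g=g(\cdot+(N,0))$. If $\mathsf b(z)=0$, Lemma 4.5 applies to every term of $X(z)$, so $X(z)\le-\kappa_0\hat g(z)^2$. Combining this with (4.4), and checking the four possible values of $(\mathsf b,\mathsf s)$, gives
$$X\le\eta d\,\mathsf b-\tfrac d2\,\mathsf s-\tfrac{\kappa_0}2(1-\mathsf b)\hat g^2 .$$
Finally, require $\eta\le1/(4C_2)$. Using (4.6) and $\hat g^2\le2$, we find
$$X+\tfrac d2(\mathsf s-K*\mathsf s)\le-\frac d{4C_2}\mathsf b-\frac{\kappa_0}2(1-\mathsf b)\hat g^2\le-\kappa_1\hat g^2$$
for some $\kappa_1>0$.

By (3.4), the left side is equivalent to $\big(\sum_y\psi(y/N)\big)\mu$, and $\hat g^2\simeq g^2$. Dividing by $\sum_y\psi(y/N)$ and using (2.2) yields (3.3). All restrictions on $\mathcal L_*$ involved only the local data. ∎

### 4.4. Error Propagation

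Assume now that $F$ is $\theta$-entropy stable, where $\theta\ge0$. Constants may depend on those in (3.3). To close the cycle of implications we need pointwise convergence, which compensated compactness does not provide. We use a weighted estimate instead.

Consider consecutive interior levels of a $\theta$-rollout, renumbered $0,\dots,N$. For $x_0\in\mathbb R$, set
$$\zeta(t,x)=-(N+1-t)\,L\Big(\frac{x_0-x}{N+1-t}\Big),\qquad \bar u=\partial_x\zeta .$$
Thus $\bar u$ is a compression wave from $2$ to $-1$ that focuses at $(N+1,x_0)$, and $\partial_t\zeta=-f(\bar u)$. For $\varepsilon>0$, define
$$\phi=e^{-\varepsilon(U-\zeta)},\qquad Z^n=\sum_j\phi_j^n,\qquad \langle X\rangle_n=\frac1{Z^n}\sum_j\phi_j^nX_j^n .$$
At level $n$, the interval on which $-1<\bar u<2$ lies within distance $C(N+1-n)$ of $x_0$. Outside it, $U-\zeta$ increases away from the interval with slope at least $1$. In particular, the sums converge.

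**Lemma 4.8.** *For all sufficiently small $\varepsilon>0$,*
$$|\log Z^N-\log Z^0|\le C_\varepsilon\log(N+2).$$
*If $N=2m$ with $m\ge1$, then also $\langle(u-\bar u)^4\rangle_m\le C_\varepsilon/m$.*

The proof is in Appendix A.

**Lemma 4.9.** *For every $\theta$-rollout and all its levels $0\le n\le n+m$,*
$$\|U^{n+m}-\mathcal H_mU^n\|_\infty\le C\log(m+2).\tag{4.7}$$

*Proof.* One step changes $U$ by $O(1)$, and so does $\mathcal H_1$. By contraction, we may therefore discard a bounded number of levels at each end and work on interior levels $0,\dots,N$.

Fix an admissible $\varepsilon$. The slope bounds for $U-\zeta$ give
$$\log Z^n=-\varepsilon\min_x(U-\zeta)(n,x)+O(\log(N+2)).$$
For $n=0$, the minimum is $\mathcal H_{N+1}U^0(x_0)$. For $n=N$, it is $\mathcal H_1U^N(x_0)=U^N(x_0)+O(1)$. Apply Lemma 4.8. ∎

**Proposition 4.10.** *A $\theta$-entropy stable flux is $\theta$-convergent.*

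*Proof.* Take a sequence as in Definition 3.3, with $z_k=(n_k,j_k)$, and put $c=S_tv_0(x)$. Translate $z_k$ to the origin and drop the index $k$ from $u$. The rollout now starts at level $-n_k$, and its last level tends to $+\infty$. For integers $1\le P\le n_k$, let $v_P=S_Pu^{-P}$. This is the exact solution at level $0$, restarted $P$ steps earlier.

Fix a large integer $m$. By (E3), there is $r>0$ such that $|v_{n_k}-c|\le1/m$ on $[-rn_k,rn_k]$ for all large $k$.

We transfer this bound to smaller $P$. If $2\le P\le P'\le2P$, then (4.7) shows that $v_P$ and $v_{P'}$ have primitives differing by at most $C\log P$. Suppose $|v_{P'}-c|\le e$ on $[y-\ell,y+\ell]$, where $\ell=P^{2/3}$. By (E2),
$$v_P(y)\le\frac1\ell\int_{y-\ell}^yv_P+\frac{\ell}{\gamma P}\le c+e+CP^{-1/3}.$$
Averaging over $[y,y+\ell]$ gives the matching lower bound.

Iterate from $n_k$ down through the values $2^im^4$. The total loss of radius is $O(n_k^{2/3})$, and the total added error is $O(m^{-4/3})$. Hence $|v_{m^4}-c|\le2/m$ on $[-rn_k/2,rn_k/2]$ for large $k$. Another use of (4.7) gives
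$$|U^0(y)-U^0(0)-cy|\le2|y|/m+C\log m,\qquad |y|\le rn_k/2.\tag{4.8}$$

Apply Lemma 4.8 to the levels $-m,\dots,m$, with $x_0=(m+1)f'(c)$. At level $0$ we have $\bar u=c$ at the origin. On the interval where $-1<\bar u<2$, which has length $O(m)$, we have $\partial_x^2\zeta\le-1/(Cm)$. On this interval, (4.8) therefore yields
$$(U-\zeta)(0,y)-(U-\zeta)(0,0)\ge\frac{y^2}{Cm}-C_3\log m,$$
where $C_3$ does not depend on $\varepsilon$. Using the slope bound outside the interval, we obtain
$$Z^0\le C_\varepsilon\,m^{1/2+C_3\varepsilon}\,\phi_0^0 .$$
Fix an admissible $\varepsilon\le1/(4C_3)$. Then
$$|u_0^0-c|^4\le\frac{Z^0}{\phi_0^0}\,\langle(u-\bar u)^4\rangle_0\le Cm^{-1/4}.$$
Let $k\to\infty$, and then $m\to\infty$. ∎

*Proof of Theorem 4.1.* Proposition 4.3 gives $1\Rightarrow2$. Proposition 4.7 gives $2\Rightarrow3$ and, together with Proposition 4.10, gives $2\Rightarrow4$. Proposition 4.10 with $\theta=0$ gives $3\Rightarrow1$, and $4\Rightarrow1$ is immediate. If the infimum of the loss is below $\mathcal L_*$, then $F$ is convergent, so the infimum is $0$ by Proposition 4.3. ∎

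### 4.5. Consequences for Learning

**Corollary 4.11 (Error on every mesh).** *Let $F$ be dissipative and convergent, let $T>0$, and let $\mathcal X$ be a bounded interval. For every measurable $0\le v_0\le1$ and every $h\le1/2$, each rollout of length at least $T/h$ started from the cell averages of $v_0$ satisfies*
$$\|u_h-S_tv_0\|_{L^2((0,T)\times\mathcal X)}\le C\,h^{1/2}\log(1/h),$$
*where $C$ depends only on $F$, $T$ and $|\mathcal X|$.*

The exponent cannot be improved, because piecewise constant functions approximate a moving shock no better than $h^{1/2}$ in $L^2$.

*Proof.* By Theorem 4.1, $F$ is entropy stable. Work in lattice units with $N=\lceil T/h\rceil$, which we may assume is at least $2$. Let $V$ be the exact primitive, normalized to agree with $U^0$ at the nodes. Put $W=U-V$ and $\bar v=D_x^-V$ on the lattice. By (4.7) and contraction, $|W|\le C\log N$.

Let $\omega_j^n$ be the oscillation of $v(n,\cdot)$ on $|x-j|\le\Lambda+1$, and set $\omega_j^0=1$. By (E1), $D_tV=-f(\bar v)+O(\omega)$. Therefore
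$$f(u|\bar v)=-D_tW-f'(\bar v)D_x^-W-(\mathcal F-f(u))+O(\omega).$$
Sum this over $0\le n<N$ and a window of $O(N)$ cells covering $\mathcal X/h$.

By (E2), both $\sum_j\omega_j^n$ and the variation of $\bar v^n$ in the window are $O(N/(n+1))$. After summation by parts, the terms involving $W$ and $\omega$ contribute $O(N\log^2N)$.

For the remaining term, choose $\Phi_s$ with $\Phi_s'(c)=\alpha_s(c\mathbf 1)$. Since $\alpha$ is Lipschitz,
$$\mathcal F(z)-f(u(z))=\sum_s\big[\Phi_s(u(z+s))-\Phi_s(u(z))\big]+O(G_{a+b}(z)^2).$$
The differences telescope to $O(N)$. Summing (3.3) shows that the remainders also contribute $O(N)$, as do the boundedly many non-interior levels.

Thus $\sum|u-\bar v|^2\le CN\log^2N$. Also $\iint|\bar v-v|^2\le\sum\omega\le CN\log N$. Multiplying by $h^2$ completes the proof. ∎

**Corollary 4.12 (One network for all meshes).**

(a) *If $F$ is dissipative and convergent, then so is every flux whose coefficient map is sufficiently close to that of $F$ in the supremum norm. In particular, this holds for suitable ReLU approximations of $\alpha$, whose size does not depend on the mesh.*

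(b) *Let $\mathcal K$ be a family of dissipative fluxes on one stencil, whose coefficient maps are uniformly Lipschitz and form a compact set in the supremum norm. Suppose $\mathcal K$ contains a convergent flux. Then there are $N$, $\sigma$ and $\eta>0$ such that every $F\in\mathcal K$ with*
$$\mathcal L_{N,\sigma}(F)\le\inf_{\mathcal K}\mathcal L_{N,\sigma}+\eta$$
*is convergent and satisfies the bound of Corollary 4.11.*

*Proof.* (a) By Theorem 4.1, $F$ is $\theta$-convergent for some $\theta>0$. Suppose each coefficient of another flux differs from that of $F$ by at most $\theta/(2ab)$. Its $\theta/2$-rollouts are then $\theta$-rollouts of $F$. So it is robustly convergent, and it is dissipative by Theorem 4.2. ReLU networks are dense in the continuous functions on a cube.

(b) The compactness argument in Lemma 4.4 is uniform over $\mathcal K$, so one threshold $\mathcal L_*$ serves the whole family. By Proposition 4.3, choose $(N,\sigma)$ for which the convergent member has loss below $\mathcal L_*/2$. Take $\eta=\mathcal L_*/2$. ∎

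## 5. Examples

**The conditions can be met.** The reference flux of [2] is
$$F_{\rm LxF}=\tfrac12\big(f(u_j)+f(u_{j+1})\big)-\tfrac\nu2(u_{j+1}-u_j),\qquad \nu=\max_{[0,1]}|f'| .$$
For $\nu<1$ it is dissipative, with $\beta=\frac12(\nu-f'^2)$. The trapezoid error bound for a $\nu$-Lipschitz function gives
$$\mu\le\tfrac12(D_tu)^2-\tfrac\nu4(D_xu)^2,$$
and the scheme gives $|D_tu|\le\nu(|D_xu|+|D_x^-u|)$. By (3.4), the flux is entropy stable when $\nu<1/8$.

**Riemann problems cannot replace the test.** Add $\frac\nu2\vartheta\,(u_{j+1}-u_j)$ to $F_{\rm LxF}$. Here $\vartheta$ is a smooth function of $(u_{j-1},\dots,u_{j+2})$, supported near the two patterns alternating between $1/3$ and $2/3$, and equal to $1$ at those patterns.

The new flux has the same linearization. It also produces the same rollouts from all monotone data, because $F_{\rm LxF}$ preserves monotonicity. In particular, the two fluxes agree on every Riemann problem on every mesh. However, the alternating state is now stationary, so the new flux is not convergent in the sense of Definition 3.3. The supremum in the loss must therefore include data beyond Riemann problems.

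**Second-order accuracy excludes this form of robustness.** A formally second-order flux of the form (3.1) has $\beta=0$. By Appendix B, arbitrarily small relative flux errors then allow a small expansion shock to persist. This does not rule out convergence of the unperturbed scheme.

## 6. Conclusion

For consistent dissipative schemes and strictly convex scalar laws, convergence, entropy stability, robustness and success on one mesh are the same property. A learned flux need not be monotone, and need not be designed around an entropy inequality. If it converges in the sense of Definition 3.3, such an inequality exists and a finite test detects it.

The result has limits. It concerns solutions that stay in a fixed interval, and it excludes triangular and trapezoidal traffic fluxes. The test is a global maximization and may be expensive. We have not evaluated the threshold numerically, and we do not claim that the particular networks trained in [2] pass it. Efficient verification, and an analogous theorem for higher-order schemes under order-preserving perturbations, are natural next questions.

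## Appendix A. Proof of Lemma 4.8

Constants without a subscript do not depend on $\varepsilon\in(0,1]$.

*Step 1: preparation.* Let $R\ge a+b$ be a radius for which $|A|+|B|\le CG_R^2$, and put $G=G_{R+1}$. Use (3.4) to replace $g^2$ in (3.3) by its average over the box of radius $R+1$. The telescoping adds to $A$ only terms with time offsets in $[-R-1,R]$, and all new terms in $A$ and $B$ lie in that box. After changing $\kappa$, we therefore have
$$\mu+D_tA+D_x^-B\le-\kappa G^2,\qquad |A_j^n|+|A_j^{n+1}|+|B_j^n|\le C(G_j^n)^2.\tag{A.1}$$
Moreover, $G\le C$, and both $\mathcal F_j$ and $\mathcal F_{j-1}$ equal $f(u_j)+O(G_j)$.

Put
$$\tau=N+1-n,\qquad w=u-\bar u,\qquad \Gamma=G+\tau^{-1},\qquad I_n=\langle G^2+\varepsilon w^4\rangle_n .$$
For $n<N$, the first derivatives of $\bar u$ are $O(1/\tau)$ on the strip between levels $n$ and $n+1$. Expanding the exponential gives
$$\begin{aligned}D_t\phi&=\phi\big[\varepsilon(f(u)-f(\bar u))+O(\varepsilon\Gamma+\varepsilon^2w^2)\big],\\ D_x\phi&=\phi\big[-\varepsilon w+O(\varepsilon\Gamma+\varepsilon^2w^2)\big].\end{aligned}\tag{A.2}$$
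Summation by parts gives $\sum_jf'(\bar u)D_x\phi=O(Z^n/\tau)$. Adding this sum to $\sum_jD_t\phi$, we find
$$r_n:=\frac{Z^{n+1}}{Z^n}-1=\varepsilon\langle f(u|\bar u)\rangle_n+O\big(\varepsilon\sqrt{I_n}+\tau^{-1}\big).\tag{A.3}$$

*Step 2: relative entropy.* For a constant $k$, let
$$H_j(k)=\int_k^{u_{j+1}}(\mathcal F_j-f(s))\,ds+B_j .$$
By (A.1), (2.1) and (2.2),
$$D_t\big(\tfrac12(u-k)^2+A\big)+D_x^-H(k)\le-\kappa G^2 .$$
Take $k=\bar u_j^n$, and define $E=\frac12w^2+A$ and $H_j=H_j(\bar u_j)$. Accounting for the change of $\bar u$ between neighboring sites gives
$$D_tE+D_x^-H\le-\kappa G^2-w\big(D_t\bar u+f'(\bar u)D_x^-\bar u\big)+C(w^2+\Gamma)/\tau .$$

The middle term is always $O(|w|/\tau)$. It is therefore absorbed by the last term if $|w|\ge1/2$ or if $\tau$ is bounded by a constant. In the remaining case, $-1<\bar u<2$ on a unit neighborhood of the site. There $\bar u$ is a classical solution with second derivatives $O(\tau^{-2})$, so the middle term is $O(\tau^{-2})$. In all cases,
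$$D_tE+D_x^-H\le-\kappa G^2+C(w^2+\Gamma)/\tau.\tag{A.4}$$

*Step 3: the weighted entropy.* With the right sides evaluated at level $n$,
$$E^{n+1}=\tfrac12w^2+O(|w|\Gamma+\Gamma^2),\qquad H=\int_{\bar u}^u(f(u)-f(s))\,ds+O(|w|\Gamma+\Gamma^2).$$
By (A.2), the leading part of $(E^{n+1}D_t\phi+HD_x\phi)/\phi$ is
$$-\varepsilon w^2\Big(\frac{f(u)+f(\bar u)}2-\frac1w\int_{\bar u}^uf\Big)\le-\frac{\gamma\varepsilon}{12}w^4 .$$
The remainder is $O(\varepsilon w^2\Gamma+\varepsilon\Gamma^2+\varepsilon^2w^4)$. By Young's inequality, this remainder and the last term of (A.4) are bounded by
$$C\sqrt\varepsilon\,(G^2+\varepsilon w^4)+C_\varepsilon\tau^{-2}.$$

Let $Y^n=\sum_j\phi_j^nE_j^n$ and $\kappa'=\min(\kappa,\gamma/12)$. Multiplying (A.4) by $\phi$ and summing by parts gives
$$\frac{Y^{n+1}-Y^n}{Z^n}\le-(\kappa'-C\sqrt\varepsilon)I_n+C_\varepsilon\tau^{-2}.$$

Set $y_n=Y^n/Z^n$. Then
$$y_{n+1}-y_n=\frac{Y^{n+1}-Y^n}{Z^n}-r_ny_{n+1},\qquad y_n\ge-CI_n,\qquad |y_n|\le C\sqrt{I_n/\varepsilon}.$$
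The main term of (A.3) lies in $[0,C\varepsilon]$. Hence
$$-r_ny_{n+1}\le C\varepsilon I_{n+1}+C\sqrt{I_{n+1}/\varepsilon}\,\big(\varepsilon\sqrt{I_n}+\tau^{-1}\big),$$
and so
$$y_{n+1}-y_n\le-\kappa'I_n+C\sqrt\varepsilon\,(I_n+I_{n+1})+C_\varepsilon\tau^{-2}.\tag{A.5}$$

*Step 4: summation in time.* Let $\chi_n=\min(n+1,N+1-n)$ and $p\in\{1,2\}$. We have $\chi_n\le\tau$ and $\chi_0=\chi_N=1$. Consecutive values of $\chi$ differ by at most $1$, and hence by a factor of at most $2$. Both $I_n$ and $y_n$ are bounded.

Multiply (A.5) by $\chi_n^p$ and sum by parts. For small $\varepsilon$, the terms containing $\sqrt\varepsilon$ are absorbed, leaving
$$\sum_{n=0}^N\chi_n^pI_n\le C_\varepsilon\sum_{n=0}^N\Big(\chi_n^{p-1}\sqrt{I_n}+\chi_n^{p-2}\Big).$$
Young's inequality now gives
$$\sum_{n=0}^N\chi_n^pI_n\le C_\varepsilon\sum_{n=0}^N\chi_n^{p-2}.\tag{A.6}$$

With $p=2$ and $N=2m$, this implies $I_m\le C_\varepsilon/m$, which proves the second assertion. For the first, note that $Z^{n+1}/Z^n\ge e^{-C}$. By (A.3),
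$$|\log Z^{n+1}-\log Z^n|\le C\big(\sqrt{I_n}+\tau^{-1}\big)\le C\big(\chi_nI_n+\chi_n^{-1}\big).$$
Sum over $n$ and apply (A.6) with $p=1$. ∎

## Appendix B. Proof of Theorem 4.2

Let $F$ be $\theta$-convergent with $\theta>0$, and fix $c\in[0,1]$. For small $\varepsilon>0$, choose $c_\varepsilon\in[\varepsilon,1-\varepsilon]$ with $|c_\varepsilon-c|\le\varepsilon$.

*Step 1: there are no neutral modes.* Suppose (3.2) has a root with $|\lambda|=1$ and $\xi\notin2\pi\mathbb Z$. Put $w_j^n=\operatorname{Re}(\lambda^ne^{i\xi j})$ and
$$u=c_\varepsilon+\varepsilon w,\qquad \mathcal F=f(c_\varepsilon)+\varepsilon\big(f'(c)w+\ell_c\nabla w\big).$$
Then (2.1) holds exactly, and $\mathcal F-F(\mathbf u)=O(\varepsilon^2)$.

The number $\omega=(e^{i\xi}-1)\lambda^ne^{i\xi j}$ has constant nonzero modulus. Since $a\ge4$ and $b\ge2$, the spatial differences of $w$ within the stencil at $(n,j)$ include $\operatorname{Re}\omega$, $\operatorname{Re}(\omega e^{i\xi})$ and $\operatorname{Re}(\omega/\lambda)$. If $e^{i\xi}$ or $\lambda$ is not real, these cannot all be small. If both are real, then $\omega$ is real. In either case, $\operatorname{osc}\mathbf u\ge\varepsilon/C$ at every site.

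For small fixed $\varepsilon$, we thus have a $\theta$-rollout of infinite length. Its rescaled initial levels converge weakly-$*$ to $c_\varepsilon$, while its oscillations persist. This contradicts $\theta$-convergence.

*Step 2: the viscosity is positive.* Suppose $\beta(c)\le0$. We construct a weak expansion shock profile, in the spirit of [20]. Choose $k=k(\varepsilon)>0$ with
$$k\to0,\qquad \frac{f''(c)\,\varepsilon}{2k}\to-\beta(c).$$
If $\beta(c)=0$, one may take $k=\sqrt\varepsilon$. Let
$$u_\pm=c_\varepsilon\pm\varepsilon,\qquad \varsigma=\frac{f(u_+)-f(u_-)}{u_+-u_-},\qquad \varphi(y)=c_\varepsilon+\varepsilon\tanh(ky).$$
With $y=j-\varsigma n$, define
$$u_j^n=\int_{y-1}^y\varphi,\qquad \mathcal F_j^n=\int_{y-\varsigma}^y\varphi+f(u_-)-\varsigma u_- .$$
Again (2.1) holds exactly. Since $|\varphi''|\le2k\varphi'$, Taylor expansion gives, uniformly in $y$,
$$F(\mathbf u)-\mathcal F=\big[f(\varphi)-f(u_-)-\varsigma(\varphi-u_-)\big]-\beta(c)\varphi'+o(\varphi').$$
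The bracket equals
$$-\tfrac12\big(f''(c)+o(1)\big)(\varphi-u_-)(u_+-\varphi)=-\big(f''(c)+o(1)\big)\frac{\varepsilon}{2k}\,\varphi' .$$
Hence $F(\mathbf u)-\mathcal F=o(\varphi')$, whereas $\operatorname{osc}\mathbf u\ge\varphi'/2$.

For small fixed $\varepsilon$, this is a $\theta$-rollout. Its rescalings converge to a traveling jump from $u_-$ up to $u_+$, while the entropy solution is a rarefaction. This is again a contradiction.

*Step 3: all roots lie in the open unit disc.* After multiplication by $\lambda^{b-1}$, the left side of (3.2) is a monic polynomial in $\lambda$, equal to $\lambda^{b-1}(\lambda-1)$ at $\xi=0$. Since $\beta(c)>0$, all its roots lie in the open unit disc for small $\xi>0$. By Step 1, none reaches the unit circle for $\xi\in(0,2\pi)$. By continuity of the roots, $F$ is dissipative. ∎
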